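# Consensus Tracking of Open Multi-Agent Systems with Only Repelling Interactions: An Exact Criterion under Scheduled Links and Migrations

Claude

*Autonomous unpublished manuscript*

**Abstract:** A network in which repelling links outnumber cooperative ones is unstable, and switching among such networks cannot stabilize a fixed population. We ask whether migration can. We consider an open multi-agent system (OMAS) of identical linear agents that are not open-loop asymptotically stable. Every link repels, each directed link can be switched individually on a schedule fixed in advance, and only designated positions admit migrants, who enter with bounded tracking error. We prove that consensus tracking is possible if and only if every strong component with a permanent agent has at least two migrant positions, contains an odd directed cycle, and, if its underlying graph is a cycle, has only one permanent agent. Under this criterion, a periodic schedule with any prescribed dwell time removes the unperturbed error in finite time and gives ultimately bounded tracking under bounded perturbations, although every mode is exponentially unstable. Otherwise, no schedule gives even ultimately bounded tracking.

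**Keywords:** Open multi-agent systems, repelling interactions, switched systems, finite-time tracking, compound matrices.

## 1. Introduction

In an open multi-agent system (OMAS), the population changes while the agents interact (Hendrickx and Martin, 2016; Franceschelli and Frasca, 2021). Migration is usually treated as a disturbance that cooperation must overcome. A departing agent, however, also takes its tracking error out of the network. It is therefore natural to ask whether migration can replace cooperation altogether. If all agents can be replaced by well-initialized ones, it trivially can. The question becomes substantial when some agents never leave, since their errors must then be removed by repulsion alone.

Xue et al. (2022) analyzed cooperative OMASs as multi-mode multi-dimensional ($M^3D$) systems. Xue, Xiong, and Song (2025), the work closest to this one, added repelling interactions. They showed that a mode is unstable whenever repelling edges are in the majority, and obtained tracking when cooperative modes with a leader-rooted spanning tree are active for long enough. Sekercioglu et al. (2026) treated OMASs over signed digraphs with opposing interactions, whose Laplacians have no eigenvalues with negative real parts. For fixed populations, Shi et al. (2019) obtained consensus under weak repulsion and a connected cooperative subgraph, and Chen et al. (2026) allowed unstable agents over jointly connected cooperative graphs. All these results draw their contraction from the interactions.

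For general switched systems, there are conditions for stabilization with only unstable modes (Xiang and Xiao, 2014), for stabilization by partial resets (Brás et al., 2013), and for deadbeat stabilizability (Fiacchini and Millérioux, 2019). They do not identify the networks that can be stabilized. For finite-time consensus by cooperative averaging on digraphs, Hendrickx et al. (2015) found necessary conditions involving even cycles and left the exact criterion open.

This paper answers the question for purely repelling digraphs whose links and migrations can be scheduled. Its contributions are the following.

1. We give a necessary and sufficient graph criterion for tracking (Theorem 1). Unlike Xue, Xiong, and Song (2025), we need no stable mode and no cooperative edge. In a strongly connected network with a permanent agent, one migrant position is never enough. Any two are enough, whatever the network size, if the underlying graph is neither bipartite nor a cycle.
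2. We prove a dichotomy. Either no schedule gives ultimately bounded tracking, or a periodic schedule with arbitrarily long dwell time gives exact finite-time tracking of the unperturbed system.
3. For strongly connected networks with an edge from the leader, the positive result also holds when newcomers merely copy the state of a permanent agent (Corollary 1). The leader then acts on the network only by repelling it.

The impossibility proof uses sign patterns of compound matrices known from $k$-positive systems (Weiss and Margaliot, 2021) and from exterior powers of signed graphs (Mallory et al., 2013). The main work is to show that these are the only obstructions.

Section 2 sets up the model, Section 3 proves the criterion, Section 4 gives examples, and Section 5 concludes.

*Notations:* $I_n$ is the identity matrix, $e_i$ is the $i$-th unit vector, and $e_0=0$. The 2-norm is $\|\cdot\|$, the spectral abscissa is $\alpha(\cdot)$, and $\otimes$ is the Kronecker product. $X_{KK}$ is the principal submatrix of $X$ indexed by $K$. Paths and cycles have no repeated vertices, and a path may consist of one vertex. A vector is *nonconstant* if two of its entries differ.

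## 2. Preliminaries

### 2.1 System formulation

**1) Topology setting:** The network has a leader $0$ and positions $\mathcal V=\{1,\dots,N\}$, partitioned into sets $\mathcal U\neq\emptyset$ and $\mathcal R$. Positions in $\mathcal U$ hold permanent agents, called *residents*. Positions in $\mathcal R$, called *seats*, hold migrants or are vacant.

The available links form a digraph $\mathcal H=(\mathcal V\cup\{0\},\mathcal E)$, with $\mathcal E\ne\emptyset$, no self-loops, and no edges into $0$. An edge $(j,i)$ lets $j$ act on $i$. A *mode* $\phi$ consists of a set of occupied positions containing $\mathcal U$ and a set $\mathcal E_\phi\subseteq\mathcal E$ of active edges among these positions and the leader.

**Assumption 1.** Every edge of $\mathcal H$ is repelling, and every mode may be used.

**Assumption 2.** Residents and the leader never migrate. At a switching instant, any set of seats may be vacated, filled, or handed directly to newcomers.

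A *schedule* specifies switching instants $t_1<t_2<\cdots$ after $t_0$, the mode $\sigma(t)$ between them, and the set $\mathcal R_k\subseteq\mathcal R$ of seats whose occupant changes at $t_k$. It has finitely many switchings on bounded intervals and does not depend on the state.

**2) Agent dynamics:** The leader obeys $\dot\xi_0=A\xi_0$, where $A\in\mathbb R^{p\times p}$ and $\alpha(A)\ge0$. The agent at position $i$ obeys

$$
\dot\xi_i=A\xi_i+\kappa\sum_{j:(j,i)\in\mathcal E_{\sigma(t)}}(\xi_i-\xi_j)+h_i(t),\qquad \kappa>0. \tag{1}
$$

Put $\varepsilon_i=\xi_i-\xi_0$ at occupied positions and $\varepsilon_i=0$ at vacant ones. The stacked error is right-continuous and satisfies

$$
\dot\varepsilon=(I_N\otimes A+\kappa G_{\sigma(t)}\otimes I_p)\varepsilon+h(t),\qquad
G_\phi=\sum_{(j,i)\in\mathcal E_\phi}e_i(e_i-e_j)^\top, \tag{2}
$$

between switchings. Migration is modeled by

$$
\varepsilon(t_k)=(\Pi_{\mathcal R_k}\otimes I_p)\,\varepsilon(t_k^-)+\Phi_k, \tag{3}
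$$

where $\Pi_{\mathcal R_k}$ sets the coordinates in $\mathcal R_k$ to zero and keeps the others. Thus a newcomer enters with an error given by $\Phi_k$. The perturbations vanish at vacant seats, do not depend on the state, and satisfy $\|h(t)\|\le\bar h$ and $\|\Phi_k\|\le\bar\Phi$.

**Remark 1.** System (2)–(3) is the $M^3D$ error system of Xue, Xiong, and Song (2025), with negative edges only and no state-dependent impulse. In their notation, $\kappa=-\varrho$ and $G_\phi=-Z_\phi$. Padding vacant seats with zeros turns their row deletions and insertions into the matrices $\Pi_{\mathcal R_k}$.

### 2.2 Related concepts

**Definition 1** (Xue, Xiong, and Song, 2025)**.** The OMAS achieves *ultimately bounded consensus tracking* if there are $\beta\in\mathcal{KL}$ and $\epsilon\ge0$ such that all solutions satisfy

$$
\|\varepsilon(t)\|\le\beta(\|\varepsilon(t_0)\|,t-t_0)+\epsilon,\qquad t\ge t_0. \tag{4}
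$$

Let $\Psi(t,s)$ be the transition matrix of the system $\dot x=\kappa G_{\sigma(t)}x$, $x(t_k)=\Pi_{\mathcal R_k}x(t_k^-)$ on $\mathbb R^N$. It includes the jumps in $(s,t]$.

**Definition 2.** A schedule has *dwell time* $\tau$ if $t_{k+1}-t_k\ge\tau$ for all $k\ge0$. It is *deadbeat* if it has a period $T$ and $\Psi(t_0+T,t_0)=0$.

A *component* is a strong component of the digraph induced by $\mathcal H$ on $\mathcal V$. Its *underlying graph* is the simple undirected graph obtained by forgetting directions and merging opposite edges.

**Definition 3.** A component $S$ containing a resident is *admissible* if

- **(H1)** $S$ contains at least two seats;
- **(H2)** $S$ contains a directed cycle of odd length;
- **(H3)** if the underlying graph of $S$ is a cycle, then $S$ contains exactly one resident.

## 3. Main results

The matrix $I_N\otimes A$ commutes with $X\otimes I_p$ for every $X$. Hence, with $F(t,s)=\Psi(t,s)\otimes e^{A(t-s)}$,

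$$
\varepsilon(t)=F(t,t_0)\varepsilon(t_0)+\int_{t_0}^tF(t,s)h(s)\,ds+\sum_{t_0<t_k\le t}F(t,t_k)\Phi_k. \tag{5}
$$

We first show that an inadmissible component keeps $\Psi$ away from zero. We then construct schedules that make $\Psi$ vanish.

For $X\in\mathbb R^{n\times n}$, let $X^{(k)}$ be the matrix of its $k\times k$ minors, indexed by the $k$-subsets of $\{1,\dots,n\}$.

**Lemma 1** (see Bar-Shalom et al., 2022, Sections III–V)**.** *One has $(XY)^{(k)}=X^{(k)}Y^{(k)}$. For $G=[g_{ij}]$, one has $(e^{Gt})^{(k)}=e^{G^{[k]}t}$, where the $(I,J)$ entry of $G^{[k]}$ equals*

- *$\sum_{i\in I}g_{ii}$ if $I=J$;*
- *$(-1)^{a+b}g_{ij}$ if $I\setminus J=\{i\}$ and $J\setminus I=\{j\}$, where $i$ has rank $a$ in $I$ and $j$ has rank $b$ in $J$, both sets being listed increasingly;*
- *zero otherwise.*

**Lemma 2.** *Let $S$ be a component that contains a resident and is not admissible. There is a nonempty set $K\subseteq S\cap\mathcal U$ such that $\det\Psi_{KK}(t,t_0)\ge1$ for every schedule and every $t\ge t_0$.*

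**Proof.** In a topological order of the components, every factor of $\Psi$ is block triangular. Hence $\Psi_{SS}$ is the product of the $S$-blocks of these factors. Label $S=\{1,\dots,n\}$. The $S$-block $G=[g_{ij}]$ of any $G_\phi$ has $g_{ii}\ge0$. For $i\ne j$ it has $g_{ij}\le0$, with $g_{ij}=0$ unless $(j,i)\in\mathcal E$.

We find an integer $k$ with $1\le k\le|S\cap\mathcal U|$ and a matrix $D=\operatorname{diag}(d_I)$ with $d_I=\pm1$, both independent of $\phi$, such that $DG^{[k]}D$ is entrywise nonnegative. Its diagonal is always nonnegative, so only the other entries need checking. Write $\Sigma I$ for the sum of the elements of $I$.

*Case 1: $S$ has no seat.* Take $k=n$. There are no off-diagonal entries.

*Case 2: $S$ has one seat.* Take $k=n-1$ and $d_I=(-1)^{\Sigma I}$. For $I=S\setminus\{j\}$ and $J=S\setminus\{i\}$ with $i\neq j$, the ranks in Lemma 1 add up to $i+j-1$, while $d_Id_J=(-1)^{i+j}$. The $(I,J)$ entry of $DG^{[k]}D$ is therefore $-g_{ij}\ge0$.

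*Case 3: (H2) fails.* Every closed directed walk in $S$ then has even length. By strong connectivity, the parity of the length of a walk from a fixed vertex defines a bipartition of $S$. Take $k=1$, with opposite signs on the two parts. The off-diagonal entries are $-g_{ij}$.

*Case 4: (H2) holds and (H3) fails.* The underlying graph is a cycle, $n$ is odd, and there are at least two residents. Label $S$ along the cycle, and take $k=2$ and $d_I=(-1)^{\Sigma I}$. A nonzero off-diagonal entry has $I=\{i,l\}$ and $J=\{j,l\}$, with $i,j$ adjacent. If $|i-j|=1$, the ranks agree and $d_Id_J=-1$. If $\{i,j\}=\{1,n\}$, the ranks differ and $d_Id_J=1$. The entry is $-g_{ij}$ in both situations.

Now choose any $k$-subset $K\subseteq S\cap\mathcal U$. For $\Delta\ge0$, the matrix

$$
D(e^{\kappa G\Delta})^{(k)}D=\exp(\kappa\Delta\,DG^{[k]}D)
$$

is entrywise nonnegative, with diagonal entries at least $1$. The $k$-th compound of the $S$-block of a jump matrix is a diagonal 0–1 matrix. Its $(K,K)$ entry is $1$, since $K$ contains no seat. Thus $D\Psi_{SS}^{(k)}D$ is a product of nonnegative matrices whose $(K,K)$ entries are at least $1$. Its own $(K,K)$ entry is $\det\Psi_{KK}$, which proves the claim. ∎

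**Remark 2.** Case 1 is Liouville's formula, the switched counterpart of the trace argument in Lemma 1 of Xue, Xiong, and Song (2025). That formula also excludes tracking by a fixed population under mixed signs, if repelling edges are always in the majority. Cases 2–4 exhibit lower-dimensional volumes that migration cannot reduce.

We turn to the construction. Activating only the edge $(j,i)$ for a time $\kappa^{-1}\ln\theta$ changes one coordinate of $x\in\mathbb R^N$:

$$
x_i\ \longmapsto\ x_j+\theta(x_i-x_j),\qquad\text{where }x_0=0. \tag{6}
$$

Fix $\Theta>1$ and put $\Lambda=2\Theta+1$. We call (6) a *push* if $\theta\ge\Theta$. Solving (6) for $\theta$ gives two rules.

- **(P1)** Let $|x_i|,|x_j|\le b$. If $x_i>x_j$, a push can *raise* $x_i$ to any value at least $\Lambda b$. If $x_i<x_j$, a push can *lower* it to any value at most $-\Lambda b$.
- **(P2)** If $x_j\ne0$ and $1-1/\Theta\le x_i/x_j<1$, a push can set $x_i$ to zero.

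In Lemmas 3–6, $S$ is a component containing an odd directed cycle

$$
C:\quad c_1\to c_2\to\cdots\to c_m\to c_1,
$$

with indices taken modulo $m$. We say that $x\in\mathbb R^S$ can be *driven* to $z$ if finitely many pushes along edges inside $S$ take $x$ to $z$.

A vector is *regular* if consecutive vertices of $C$ have different values. A vertex of $C$ is then a *peak* if its value exceeds those of both its neighbors on $C$, and a *valley* if its value is below both. These *extrema* alternate around $C$. There are therefore equally many peaks and valleys, say $\nu(x)$ of each. Since $m$ is odd,

$$
2\le2\nu(x)\le m-1. \tag{7}
$$

This count is analogous to the count of sign changes used by Mallet-Paret and Smith (1990) for cyclic feedback systems.

**Lemma 3.** *(a) Every nonconstant $x\in\mathbb R^S$ can be driven to a regular vector.*

*(b) Let $x$ be regular. Mark any $2\nu(x)$ vertices of $C$ alternately as peaks and valleys. Pushes along $C$ can drive $x$ to a regular vector with exactly these extrema.*

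**Proof.** (a) Suppose first that $x$ equals a constant $\gamma$ on $C$. Take a shortest directed path from $\{v:x_v\ne\gamma\}$ to $C$. All its vertices except the first have value $\gamma$, and only the last lies on $C$. Pushing along its edges in order changes each of these values. So we may assume that $x$ is nonconstant on $C$, say $x_{c_1}\ne x_{c_m}$. Push $c_1,\dots,c_{m-1}$ in turn away from their predecessors, each far enough to differ from its successor. The result is regular.

(b) Suppose that $c_l$ is a peak and $c_{l-1}$ is not an extremum. Then $x_{c_{l-2}}<x_{c_{l-1}}<x_{c_l}$, so $c_{l-1}$ can be raised above $c_l$. Among the differences along $C$, only that on $(c_{l-1},c_l)$ changes sign. Thus the peak moves one step backward and the other extrema stay in place. Valleys move in the same way.

List the indices of the extrema as an increasing integer sequence $(a_l)_{l\in\mathbb Z}$, with $a_{l+2\nu}=a_l+m$. List the targets $(a'_l)$ likewise, so that $a_l$ and $a'_l$ have the same type. After shifting the targets by a multiple of $m$, we have $0\le a_l-a'_l<3m$ for all $l$.

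Call the $l$-th extremum *blocked* if $a_{l-1}=a_l-1$. If it is blocked and $a_l>a'_l$, then $a_{l-1}\ge a'_l>a'_{l-1}$. By (7), not all extrema are blocked. Hence, unless all targets have been reached, some unblocked extremum has $a_l>a'_l$, and we move it. The process ends after at most $3m^2$ moves. ∎

The next lemma uses the cycle to assign values to all other vertices. They are treated one at a time and then left untouched, as in the finite-time averaging scheme of Ko and Gao (2009).

**Lemma 4.** *Let $x$ be regular, and fix signs $s_w\in\{1,-1\}$ for $w\in S\setminus C$. There are $b>0$ and a regular $y\in\mathbb R^C$, with $\nu(y)=\nu(x)$, such that $x$ can be driven to every $z$ satisfying*

$$
z|_C=y,\qquad s_wz_w\ge b\quad(w\in S\setminus C).
$$

*The same $b$ works when $y$ is replaced by any vector obtained from it by pushes along $C$.*

**Proof.** Treat the vertices $w\notin C$ in order of nonincreasing distance from $C$. Let $v_0,\dots,v_d=w$ be a shortest directed path from $C$ to $w$.

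By Lemma 3(b), make $v_0$ a peak if $(-1)^ds_w=1$ and a valley otherwise. By (P1), give it a value of sign $(-1)^ds_w$ whose modulus exceeds $|x_{v_1}|$. This push preserves the extrema. Now $v_1$ can be pushed to an arbitrarily large value of the opposite sign. Continuing along the path, we can give $w$ any value of sign $s_w$ and sufficiently large modulus.

Every nonfinal vertex of a later path is strictly closer to $C$ than $w$. So $w$ takes part in no later push, and the value chosen for it affects no other coordinate. We may therefore fix all the other pushes independently of the final values $z_w$, which determines $y$ and $b$. The last assertion holds because pushes along $C$ involve no vertex outside $C$. ∎

**Lemma 5.** *Suppose that the underlying graph of $S$ is not a cycle. Let $S=S^+\cup S^-$ be a partition for which each of $C^\pm=C\cap S^\pm$ is a nonempty set of consecutive vertices of $C$. For every nonconstant $x$, there is $b>0$ such that $x$ can be driven to every $z$ satisfying*

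$$
z_i\ge b\quad(i\in S^+),\qquad z_i\le-\Lambda\max_{j\in S^+}z_j\quad(i\in S^-). \tag{8}
$$

**Proof.** By Lemma 3(a), assume that $x$ is regular.

*Step 1: reduction to one peak.* Let $\nu=\nu(x)\ge2$. We claim that, for a suitable choice of the starting vertex $c_1$, one can reach a regular vector with the same $\nu$ and the following property:

$(\ast)$ The vertex $c_1$ is a peak, $c_m$ and $c_2$ are valleys, and some edge $(w,c_1)$ inside $S$ has $x_w>x_{c_1}$.

If $C\ne S$, strong connectivity gives an edge from some $w\in S\setminus C$ to a vertex of $C$, which we call $c_1$. Apply Lemma 4 with $s_w=1$. Use Lemma 3(b) to place the extrema of $y$ as required, and choose $z_w$ above the resulting value at $c_1$. This gives $(\ast)$.

If $C=S$, some edge joins two nonconsecutive vertices of $C$. Write it as $(c_a,c_1)$ with $3\le a\le m-1$. Prescribe peaks at $c_1,c_a$ and valleys at $c_m,c_2$. The remaining $2\nu-4$ extrema can be placed as (peak, valley) pairs among $c_3,\dots,c_{a-1}$ and as (valley, peak) pairs among $c_{a+1},\dots,c_{m-1}$. There is enough room, since $m$ is odd and (7) gives

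$$
\Big\lfloor\frac{a-3}{2}\Big\rfloor+\Big\lfloor\frac{m-1-a}{2}\Big\rfloor=\frac{m-5}{2}\ge\nu-2.
$$

This pattern alternates, so Lemma 3(b) realizes it. Raising the peak $c_a$ above $c_1$ through the edge $(c_{a-1},c_a)$ gives $(\ast)$ with $w=c_a$.

Given $(\ast)$, use $(w,c_1)$ to lower $c_1$ below both its neighbors on $C$. Then $c_1$ becomes a valley, while $c_m$ and $c_2$ cease to be extrema. Thus $\nu$ decreases by one. Repeat until $\nu=1$.

*Step 2: assignment of the values.* Apply Lemma 4 with $s_w=\pm1$ on $S^\pm\setminus C$. By Lemma 3(b), take the peak of $y$ to be the last vertex of $C^+$ and the valley to be the last vertex of $C^-$. Each vertex of $C^+$ is then above its predecessor, and each vertex of $C^-$ is below its predecessor. Enlarge $b$ so that $b\ge\Lambda\max_i|y_i|$.

Given $z$ as in (8), first reach the vector equal to $y$ on $C$ and to $z$ elsewhere. Raise the vertices of $C^+$ to their $z$-values, from last to first. Each predecessor still has its $y$-value when it is used, so (P1) applies.

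Finally, lower the vertices of $C^-$ to their $z$-values, from last to first. Each is still below its predecessor, and both values have modulus at most $\max_{S^+}z$. So (P1) applies again. ∎

We can now move the whole error of a component onto its seats.

**Lemma 6.** *If $S$ is admissible, every nonconstant $x\in\mathbb R^S$ can be driven to a vector that vanishes on $S\cap\mathcal U$.*

**Proof.** Suppose first that the underlying graph is a cycle. Then $S=C$, and by (H3) there is one resident, say $c_1$. By Lemma 3 and (7), arrange that $c_1$ is a peak and $c_m$ is not an extremum. Then $x_{c_{m-1}}<x_{c_m}<x_{c_1}$. For large $M$, raise $c_1$ to $M-1$, raise $c_m$ to $M$, and set $c_1$ to zero by (P2).

Suppose now that the underlying graph is not a cycle. Choose distinct seats $r,r'\in S$. Let $P$ be a shortest directed path from $\{r,r'\}$ to $C$, and let $c$ be its endpoint. Name the seats so that $P$ starts at $r'$. Then $r\notin P$ and $P\cap C=\{c\}$. Let $Q$ be a shortest directed path from $r$ to $P\cup C$, and let $q$ be its endpoint. We obtain two disjoint directed paths, starting at $r$ and $r'$ and together covering $C$, as follows.

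- **(i)** If $q\notin P$, then $q\in C\setminus\{c\}$. Continue $Q$ along $C$ up to the predecessor of $c$. Continue $P$ along $C$ up to the predecessor of $q$.
- **(ii)** If $q\in P$, take $Q\setminus\{q\}$ as the first path. Continue $P$ around $C$ up to the predecessor of $c$.

By strong connectivity, we can attach the remaining vertices one at a time. This extends the paths to disjoint out-trees $\mathcal T^+$ and $\mathcal T^-$, rooted at $r$ and $r'$, that cover $S$. Let $\delta(i)$ be the depth of $i$ in its tree, and put

$$
z_i^*=\begin{cases}M-\delta(i),&i\in\mathcal T^+,\\ -(M^2-\delta(i)),&i\in\mathcal T^-.\end{cases} \tag{9}
$$

We claim that $x$ can be driven to $z^*$ for all large $M$. In case (i), this is Lemma 5 with $S^\pm=\mathcal T^\pm$.

In case (ii), let $P'$ be the part of $P$ from $q$ to $c$. Put $S^+=\mathcal T^+\cup P'$ and $S^-=\mathcal T^-\setminus P'$, so that $C^+=\{c\}$. Define $z=z^*$ outside $P'$. For $i\in P'$, put $z_i=M-\ell(i)$, where $\ell(i)$ counts the edges from $r$ to $i$ along $Q$ followed by $P'$. For large $M$, Lemma 5 drives $x$ to $z$. The values of $z$ decrease strictly along this path and lie in $(0,M]$. By (P1), we can lower the vertices of $P'$ to their $z^*$-values, from $c$ back to $q$, using the edges of the path. This proves the claim.

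In $z^*$, the ratio of a child's value to its parent's value is less than $1$ and tends to $1$ as $M\to\infty$. For large $M$, (P2) therefore sets all nonroot vertices to zero, in order of nonincreasing depth. Only $r$ and $r'$ remain nonzero. ∎

Combining the lemmas gives the criterion.

**Theorem 1.** *Consider the OMAS (1)–(3) under Assumptions 1 and 2, with $\alpha(A)\ge0$ and $\kappa>0$. The following statements are equivalent.*

- **(a)** *Some schedule achieves ultimately bounded consensus tracking for some bounded perturbations, possibly zero.*
- **(b)** *Every component containing a resident satisfies (H1)–(H3).*
- **(c)** *For every $\tau>0$, there is a deadbeat schedule with dwell time $\tau$ and exactly one active edge at all times.*

*If a schedule as in (c) has period $T$, then it satisfies (4) for all bounded perturbations, with*

$$
\beta(r,t)=\Gamma e^{T-t}r,\qquad
\epsilon=\Gamma\Big(2T\bar h+\Big(\frac{2T}{\tau}+1\Big)\bar\Phi\Big),\qquad
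\Gamma=e^{2T(2\kappa+\|A\|)}. \tag{10}
$$

*Moreover, $\|\varepsilon(t)\|\le\epsilon$ for $t\ge t_0+T$. In particular, the unperturbed error is zero from time $t_0+T$ on.*

**Proof.** *(a) implies (b).* Suppose that (a) holds and (b) fails. With $K$ from Lemma 2,

$$
\|F(t,t_0)_{KK}\|=\|\Psi_{KK}(t,t_0)\|\,\|e^{A(t-t_0)}\|\ge e^{\alpha(A)(t-t_0)}\ge1,
$$

where the subscript on $F$ selects $p\times p$ blocks. Let $\varepsilon^0$ be the solution with zero initial error. By (4), $\|\varepsilon^0(t)\|\le\epsilon$.

For each $t$, there is an initial error supported on $K$, of norm $2\epsilon+1$, with $\|F(t,t_0)\varepsilon(t_0)\|\ge2\epsilon+1$. By (5), its solution is $F(t,t_0)\varepsilon(t_0)+\varepsilon^0(t)$ and has norm at least $\epsilon+1$. Hence $\beta(2\epsilon+1,t-t_0)\ge1$ for all $t$, contradicting $\beta\in\mathcal{KL}$.

*(b) implies (c).* Set $\Theta=e^{\kappa\tau}$, so that every push lasts at least $\tau$. Keep all seats occupied, and let $\Pi=\Pi_{\mathcal R}$ represent the replacement of all migrants.

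Let $x=\Pi x\ne0$. Any component on which $x$ is nonzero contains a resident with a nonzero value. By (H1), it also contains a seat, whose value is zero. So $x$ is nonconstant on that component. Pushes inside one component leave the others unchanged. Applying Lemma 6 in each such component gives a product $W$ of pushes with $\Pi Wx=0$.

A standard rank reduction now handles all vectors at once. Put $X_0=\Pi$. If $X_{l-1}\ne0$, choose a nonzero $x$ in its range, choose $W_l$ with $\Pi W_lx=0$, and put $X_l=\Pi W_lX_{l-1}$. Then $\operatorname{rank}X_l<\operatorname{rank}X_{l-1}$, so $X_L=0$ for some $L\le|\mathcal U|$.

Let $W_0$ be any single push. One period executes $W_0,W_1,\dots,W_L$ and replaces all migrants at the end of each. Its transition matrix is $X_LW_0=0$.

*(c) implies (10) and (a).* We have $F(t,t_0)=0$ for $t\ge t_0+T$. Also $F(t,s)=0$ whenever $t-s\ge2T$, since $(s,t]$ then contains a full period. Single-edge modes have $\|G_\phi\|\le2$, and jump matrices have norm at most $1$. Hence $\|F(t,s)\|\le\Gamma$ for all $t\ge s\ge t_0$. At most $2T/\tau+1$ switching instants lie in $(t-2T,t]$. Substitution in (5) gives all the stated bounds. ∎

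**Remark 3.** Every mode used in (c) has spectral abscissa $\alpha(A)+\kappa>0$. Stable modes are never active, so no activation time ratio condition can certify these schedules. The instability established by Xue, Xiong, and Song (2025) thus holds for each mode, but need not hold for the open system that switches among them.

**Remark 4.** Criterion (b) can be checked in time linear in the size of $\mathcal H$. The schedule depends neither on $A$ nor on the initial state. Lemmas 3, 4, and 5 use $O(N^2)$, $O(N^3)$, and $O(N^4)$ pushes, respectively, so a period has $O(N^5)$ switchings. Its transition matrix is continuous in the durations. Sufficiently small timing errors therefore leave a contraction over each period and preserve ultimately bounded tracking. The construction relies on amplification, however, and the transient and the bound (10) can be very large.

In (3), newcomers start near the leader. The construction does not depend on this information.

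**Corollary 1.** *Let Assumptions 1 and 2 hold. Suppose that $\mathcal V$ is a single admissible component and that $\mathcal H$ has an edge from the leader. Change (3) so that, up to $\Phi_k$, a newcomer at seat $r$ starts from the current state of a fixed resident $u(r)$. Then statement (c) and the ensuing bounds of Theorem 1 hold for the modified system, with $\Gamma=\sup_{t\ge s\ge t_0}\|F(t,s)\|<\infty$.*

**Proof.** Replacing all migrants now applies the matrix $\widehat\Pi$ given by $(\widehat\Pi x)_i=x_i$ for $i\in\mathcal U$ and $(\widehat\Pi x)_r=x_{u(r)}$ for $r\in\mathcal R$. It annihilates every vector that vanishes on $\mathcal U$.

A nonzero constant vector becomes nonconstant after one push along an edge from the leader. By Lemma 6, every $x\neq0$ therefore admits a product $W$ of pushes with $\widehat\Pi Wx=0$. The rank reduction applies with $\widehat\Pi$ in place of $\Pi$. Again $F(t,s)=0$ for $t-s\ge2T$, so $\Gamma$ is finite by periodicity, and (5) gives the bounds. ∎

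## 4. Numerical examples

We first give a schedule that can be verified exactly from (6). Take residents $\mathcal U=\{1,2\}$, seats $\mathcal R=\{3,4\}$, and

$$
\mathcal E=\{(1,2),(2,3),(3,4),(4,1),(4,2)\}.
$$

The only component contains the odd cycle $2\to3\to4\to2$ and is admissible. After a replacement of both migrants, $x$ has the form $(a,b,0,0)$. Table 1 lists three rounds, each followed by another such replacement.

**Table 1.** Each entry $(j,i)_\theta$ activates the edge $(j,i)$ for time $\kappa^{-1}\ln\theta$.

| Round | Start | Edges, in order | Before replacement |
|---|---|---|---|
| 1 | $(a,b,0,0)$ | $(2,3)_2,\ (3,4)_3,\ (4,2)_2$ | $(a,0,-b,2b)$ |
| 2 | $(a,0,0,0)$ | $(1,2)_2,\ (2,3)_2,\ (3,4)_3,\ (4,2)_4$ | $(a,2a,a,-2a)$ |
| 3 | $(a,2a,0,0)$ | $(2,3)_2,\ (3,4)_3,\ (4,2)_2,\ (4,1)_{4/3}$ | $(0,0,-2a,4a)$ |

The last replacement leaves $x=0$. The three rounds last $\kappa^{-1}\ln9216$ in total. An arbitrary initial vector has the form $(a,b,0,0)$ after one pass through the table, so two passes form a deadbeat period.

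Take the parameters $A=[0\ \ 1;\,-0.2\ \ 0.05]$ and $\kappa=2.95$ of Xue, Xiong, and Song (2025). Every mode then has spectral abscissa $2.975$, yet the unperturbed tracking error is exactly zero after $T\approx6.19$. Deleting the edge $(4,2)$ violates (H2), and making position $3$ a resident violates (H1). Either change makes tracking impossible under every schedule.

Theorem 1 also settles larger networks. On a complete digraph with $N\ge3$, two seats suffice for all $N-2$ residents. On a bidirectional tree or rectangular grid, a single resident prevents tracking even if every other position is a seat. A directed 5-cycle with two residents and three seats cannot track, but it can once any edge between nonconsecutive vertices is added.

## 5. Conclusion

We have characterized the purely repelling OMASs that can track a leader when directed links and migrations are scheduled in advance. There are exactly three obstructions in a component with a resident: fewer than two seats, bipartiteness, and an underlying cycle with at least two residents. Each keeps a principal minor of $\Psi$ at or above one. In their absence, repulsion can move all errors onto departing agents, which gives finite-time tracking of the unperturbed system under any prescribed dwell time. We have not determined the criterion for mixed signs or for links that must be activated in both directions at once, nor the smallest achievable transient.
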